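# PAC-Bayesian Bounds on Constrained Wasserstein Risk Measures: A Curse of Dimensionality and Its Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained $f$-entropic risk measures take the worst expected loss over reweightings of the data that have density at most $1/\alpha$ and lie in an $f$-divergence ball. Atbir et al. (2026) proved dimension-free PAC-Bayesian bounds for them and proposed replacing the divergence by a Wasserstein distance. We determine how far this extension can go. Their bound on the expected empirical risk does extend, with $\alpha^{-1/2}$ in place of $\alpha^{-1}$. However, no dimension-free bound on the true risk exists, although each constraint alone admits one: choosing between two constant predictors can require exponentially many examples. For a $W_p$ ball of radius $\beta$ in dimension $d>2\min(p,2)$, the minimax excess risk with $m$ examples is $(\alpha\beta^d m)^{-\min(p,2)/d}$, up to a logarithmic factor. We also find the exponent for every Hölder class of losses. Smoothness does not help when $p>1$. When $p=1$, it lowers the effective dimension continuously from $d$ to $d-1$, and no further.

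## 1 INTRODUCTION

A learner receives a set $S$ of $m$ examples drawn independently from an unknown distribution $D$ on a space $\mathcal Z$. Each hypothesis $h\in\mathcal H$ has a loss $\ell_h:\mathcal Z\to[0,1]$. Since the expected loss can hide poor performance on a small subpopulation, one often studies instead
$$\mathcal R_D(\ell_h)=\sup_{\rho\in E(D)}\ \mathbb E_{z\sim\rho}\,\ell_h(z),$$
where $E(D)$ is a set of reweightings of $D$.

Atbir et al. (2026) build this set from two constraints: a cap $1/\alpha$ on the density of $\rho$, and an $f$-divergence ball of radius $\beta$. The cap drives their PAC-Bayesian bounds, which involve neither $f$, nor $\beta$, nor the dimension of the data. In their conclusion, they suggest replacing the $f$-divergence by an integral probability metric such as the Wasserstein distance. The resulting risk is the worst loss over subpopulations of mass at least $\alpha$ that geometrically resemble the whole population.

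One would expect this extension to succeed. The cap alone gives the Conditional Value at Risk (CVaR), and the ball alone gives Wasserstein distributionally robust optimization. Both risks can be estimated at the rate $m^{-1/2}$ in any dimension. We show that their combination cannot.

1. The bound of Atbir et al. for one example per subgroup extends, with no dependence on the dimension (Theorem 2). It controls the *expectation of the empirical risk*.
2. This expectation can be close to $\alpha$ while the true risk is $1$, even with exponentially many examples. No other procedure repairs this (Theorem 4).
3. On $\mathcal Z=[0,1]^d$, we bound the true risk (Theorem 3) and show that the exponents are optimal among all learners (Theorem 5).

For losses of Hölder smoothness $s$, the optimal rate is, up to logarithms, the slower of $m^{-1/2}$ and the following.

| Distance | Smoothness of the loss | Rate |
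|---|---|---|
| $W_p$, $p>1$ | any | $m^{-\min(p,2)/d}$ |
| $W_1$ | $s\le1$ | $m^{-1/d}$ |
| $W_1$ | $1\le s\le\frac{d+1}{d-1}$ | $m^{-2s/((d-1)s+d+1)}$ |
| $W_1$ | $s\ge\frac{d+1}{d-1}$ | $m^{-1/(d-1)}$ |

**Organization of the paper.** Section 2 gives the notation and discusses earlier work. Section 3 defines the risk measures. Sections 4 and 5 contain the upper and lower bounds. The longer proofs are in the Appendix.

## 2 PRELIMINARIES

### 2.1 Additional Notations

We take $\mathcal Z=[0,1]^d$ with the Euclidean norm, and $e_1$ is the first basis vector. We write $\mu g=\int g\,d\mu$, and $\hat D$ is the empirical distribution of $S\sim D^m$. For $p\ge1$, let $\bar p=\min(p,2)$, and let $W_p^p(\mu,\nu)$ be the minimum of $\int\|u-v\|^p\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$. Positive constants $c,C$ may change from line to line.

A hypothesis matters only through its loss, which the learner knows. Let $\mathcal L_0$ be the set of measurable functions $\mathcal Z\to[0,1]$. For $s>0$ and $k=\lceil s\rceil-1$, let $\mathcal L_s$ contain the $C^k$ functions of $\mathcal L_0$ whose derivatives of orders $1,\dots,k$ have operator norm at most $1$, and whose $k$-th derivative is $(s-k)$-Hölder with constant $1$.

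### 2.2 Disintegrated PAC-Bayes in a Nutshell

A prior $P$ on $\mathcal H$ is fixed, and an algorithm maps $S$ to a posterior $Q_S\ll P$. A disintegrated bound holds for one draw $h\sim Q_S$ (Blanchard and Fleuret, 2007; Rivasplata et al., 2020). At confidence $1-\delta$, our complexity term is
$$\mathrm K=\ln^+\!\frac{dQ_S}{dP}(h)+\ln\frac2\delta,\qquad\text{where }\ln^+=\max(0,\ln).$$
We assume that $(h,z)\mapsto\ell_h(z)$ is measurable. We denote by $\hat{\mathcal R}_S=\mathcal R_{\hat D}$ the empirical risk and by $\bar{\mathcal R}_m=\mathbb E_S\hat{\mathcal R}_S$ its expectation.

### 2.3 Related Work

For a fixed finite partition into subgroups, the disintegrated bound of Atbir et al. uses only the cap, so the second constraint can be changed freely. The question concerns their other regime, with one example per subgroup, where a Wasserstein constraint depends on the positions of the examples. We recall their bound for that regime, with its free parameter set to $1$.

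**Theorem 1** (Atbir et al., 2026, Theorem 3). *For any constrained $f$-entropic risk measure with cap $1/\alpha$, any $D$, any prior, any algorithm and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$,*
$$|\hat{\mathcal R}_S(\ell_h)-\bar{\mathcal R}_m(\ell_h)|\le\frac1\alpha\sqrt{\frac1{2m}\Big(2\ln^+\!\frac{dQ_S}{dP}(h)+\ln\frac4\delta\Big)}.$$

An $f$-entropic risk depends only on the law of the real variable $\ell_h(z)$, so the dimension plays no role. For the CVaR, the bias $\mathcal R_D-\bar{\mathcal R}_m$ is $O((\alpha m)^{-1/2})$ (Levy et al., 2020), and the same order appears in the PAC-Bayesian analysis of Mhammedi et al. (2020). Rates for divergence balls are given by Duchi and Namkoong (2021) and Aigner-Horev et al. (2026).

For a Wasserstein ball without a cap, duality reduces the supremum to an optimization over one scalar, which gives the rate $m^{-1/2}$ (Lee and Raginsky, 2018; Sinha et al., 2018). Birrell and Shen (2026) study an adversary that composes transport and reweighting. This enlarges the set of shifts, whereas we intersect two sets.

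The closest technical work concerns the estimation of $W_p^p$ between two distributions. In high dimension, the plug-in estimator has rate $m^{-\bar p/d}$, which is minimax up to logarithms (Chizat et al., 2020; Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024; see also Hundrieser et al., 2024, and Kato and Wang, 2026). We borrow three ideas from this literature: entropy bounds for semiconvex potentials, reductions from total variation estimation, and translated configurations. These results do not settle our problem, which has one unknown distribution and a known loss that dictates where mass moves. To our knowledge, the hardness of learning this risk, the dependence on $\alpha\beta^dm$, and the transition in $s$ are new.

## 3 CONSTRAINED WASSERSTEIN RISK MEASURES

**Definition 1.** For $p\ge1$ and $\alpha,\beta\in(0,1]$, the *constrained Wasserstein risk measure* is
$$\mathcal R_D(\ell)=\sup_{\rho\in E(D)}\rho\ell,\qquad E(D)=\Big\{\rho\ \Big|\ \rho\ll D,\ \frac{d\rho}{dD}\le\frac1\alpha,\ W_p(\rho,D)\le\beta\Big\},$$
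where $\rho$ ranges over probability measures.

The empirical risk is the value of a linear program with $m^2$ variables. To describe its dual, call a *plan* any coupling $\gamma$ whose first marginal is $D$ and whose second marginal is at most $D/\alpha$. For $\lambda\ge0$, define the gain of a move and the best total gain by
$$G(u,v)=\ell(v)-\ell(u)-\lambda\|u-v\|^p,\qquad V_\lambda(D)=\sup_{\text{plans }\gamma}\gamma G.$$
Let $\mathcal T_\lambda$ be the set of pairs of continuous functions $\varphi,\psi:\mathcal Z\to[0,1]$ such that
$$\psi(v)-\varphi(u)\le\lambda\|u-v\|^p\quad\text{for all }u,v.\tag{1}$$

**Lemma 1.** *For any $D$ and any $\ell\in\mathcal L_0$,*
$$\mathcal R_D(\ell)=\inf_{0\le\lambda\le\beta^{-p}}\big\{\lambda\beta^p+D\ell+V_\lambda(D)\big\},\qquad D\ell+V_\lambda(D)=\inf_{(\varphi,\psi)\in\mathcal T_\lambda}D\Big[\varphi+\frac{(\ell-\psi)_+}\alpha\Big].$$

*Proof.* See Appendix A. ∎

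Without the cap, one could take $\psi=\ell$ and only $\lambda$ would remain. With the cap, the whole function $\psi$ must be optimized, and this brings in the dimension.

By Lemma 1, $\mathcal R_D(\ell)$ is an infimum of affine functions of $D$. Hence $\bar{\mathcal R}_m\le\mathcal R_D$: the empirical risk is optimistic. We study two quantities.

- The *worst-case bias* $\mathfrak B_m(s)$ is the supremum of $\mathcal R_D(\ell)-\bar{\mathcal R}_m(\ell)$ over all $D$ and all $\ell\in\mathcal L_s$.
- The *minimax excess risk* $\mathfrak M_m(s)$ is the infimum of the $\varepsilon$ with the following property. For every pair $\ell_1,\ell_2\in\mathcal L_s$, some learner, possibly randomized, selects $i\in\{1,2\}$ from $S$ so that, for every $D$, we have $\mathcal R_D(\ell_i)\le\min_j\mathcal R_D(\ell_j)+\varepsilon$ with probability at least $0.9$.

The rates involve the *effective dimension*
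$$d_*=\begin{cases}\max\{2,\ d/\bar p\}&\text{if }p>1\text{ or }s\le1,\\[1mm] \max\big\{2,\ d-1,\ \frac{d-1}2+\frac{d+1}{2s}\big\}&\text{if }p=1\text{ and }s>1.\end{cases}$$

## 4 PAC-BAYESIAN BOUNDS ON CONSTRAINED WASSERSTEIN RISK MEASURES

### 4.1 When the Target Is the Expected Empirical Risk

**Theorem 2.** *For any risk measure of Definition 1, any $D$, any prior, any algorithm and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$,*
$$|\hat{\mathcal R}_S(\ell_h)-\bar{\mathcal R}_m(\ell_h)|\le4\sqrt{\frac{\mathrm K}{\alpha m}}.$$

*Proof.* Fix $\ell$, and let $\rho_1,\dots,\rho_m\le1/(\alpha m)$ be optimal weights for $S=(z_i)$. Let $S'$ differ from $S$ on a set $I$ of indices. For any $\lambda$ and $(\varphi,\psi)\in\mathcal T_\lambda$, the dual objective of $S'$ is at least
$$\lambda\beta^p+\sum_{i\notin I}\Big[\frac{\varphi(z_i)}m+\rho_i(\ell-\psi)(z_i)\Big]\ \ge\ \hat{\mathcal R}_S(\ell)-\sum_{i\in I}\Big(\frac1m+\rho_i\Big).$$
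Here we used $\sum_i[\rho_i\psi(z_i)-\varphi(z_i)/m]\le\lambda\beta^p$, which follows from (1). With $c_i(S)=\rho_i+1/m$, we thus have
$$\hat{\mathcal R}_S-\hat{\mathcal R}_{S'}\le\sum_ic_i(S)\,\mathbf 1\{z_i\ne z_i'\},\qquad\sum_ic_i(S)^2\le\frac1{\alpha m}+\frac3m\le\frac4{\alpha m}.$$
By Marton's inequality (Boucheron et al., 2013, Theorem 8.6), these two properties imply that $X=\hat{\mathcal R}_S-\bar{\mathcal R}_m$ satisfies
$$\mathbb E\,e^{tX}\le e^{2t^2/(\alpha m)}\quad\text{for all }t\in\mathbb R.\tag{2}$$
Integrating over a Gaussian $t$ gives $\mathbb E\,e^{\alpha mX^2/16}\le\sqrt2$. As in Rivasplata et al. (2020), a change of measure then yields
$$\mathbb E_S\,\mathbb E_{h\sim Q_S}\Big[e^{\alpha mX_h^2/16}\Big/\frac{dQ_S}{dP}(h)\Big]\le\sqrt2,$$
and Markov's inequality concludes. ∎

**Comparison with Theorem 1.** Both bounds control the same deviation, and neither depends on $d$ or $\beta$. The factor $1/\alpha$ becomes $1/\sqrt\alpha$, the order known for the CVaR. The difficulty of the Wasserstein case lies entirely in the bias.

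### 4.2 When the Target Is the True Risk

**Theorem 3.** *For any risk measure of Definition 1, let $m_{\rm eff}=\alpha\beta^dm$. We have the following bounds.*

**(i) Arbitrary losses.** *If $m_{\rm eff}\ge1$, then, with $C$ depending only on $(p,d)$,*
$$\mathfrak B_m(0)\le\begin{cases}C\,m_{\rm eff}^{-\bar p/d}&\text{if }d>2\bar p,\\ C\,m_{\rm eff}^{-1/2}\ln(e\,m_{\rm eff})&\text{otherwise.}\end{cases}$$

**(ii) Smooth losses.** *If $p=1$, $s>1$ and $m\ge2$, then $\mathfrak B_m(s)\le C\,m^{-1/d_*}\ln^2m$, with $C$ depending only on $(\alpha,d,s)$.*

*Proof outline.* (Appendices B and C contain the full proofs.) Part (i) is a chaining argument over the dual potentials, weighted by the density of $\rho$.

This cannot give part (ii), because for $p=1$ the potentials range over all Lipschitz functions, however smooth the loss is. We work on an optimal plan instead. Every move with gain at least $4\varepsilon$ can be rerouted, at extra cost $2\varepsilon$, through one of about $\varepsilon^{-d_*}$ points, which we call gates. The values of a potential at the gates give a one-sided approximation of the dual objective, and we show that this suffices for chaining. ∎

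**Corollary 1.** *If all losses lie in $\mathcal L_s$, then, in the setting of Theorem 2, with probability at least $1-\delta$,*
$$\mathcal R_D(\ell_h)\le\hat{\mathcal R}_S(\ell_h)+4\sqrt{\frac{\mathrm K}{\alpha m}}+\mathfrak B_m(s).$$
*For a finite $\mathcal H$ with the uniform prior, let $\hat h$ minimize this bound over point-mass posteriors. With probability at least $1-\delta$,*
$$\mathcal R_D(\ell_{\hat h})\le\min_h\mathcal R_D(\ell_h)+8\sqrt{\frac{\ln(2|\mathcal H|/\delta)}{\alpha m}}+\mathfrak B_m(s).$$

*Proof.* The first claim follows from Theorem 2. For the second, $\hat h$ minimizes $\hat{\mathcal R}_S$. Apply (2) with a union bound over $\mathcal H$, and use $\bar{\mathcal R}_m\le\mathcal R_D\le\bar{\mathcal R}_m+\mathfrak B_m(s)$. ∎

Taking two hypotheses and $\delta=0.1$ gives
$$\mathfrak M_m(s)\le\mathfrak B_m(s)+16/\sqrt{\alpha m}.\tag{3}$$

## 5 LOWER BOUNDS

### 5.1 When the Dimension Is Large

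We start with an example of class imbalance. Write $z=(y,x)$ with a binary label $y$, and use the absolute loss. The constant predictor $0$ has loss $\ell(z)=y$, and the constant predictor $1/2$ has loss $1/2$.

**Theorem 4.** *For any $p\ge1$, any $\alpha\in(0,1/4]$, any $d\ge400$, any $m\le e^{d/20}$ and $\beta=1$, the following statements hold.*

*(i) For some $D$, we have $\mathcal R_D(\ell)=1$ and $\bar{\mathcal R}_m(\ell)\le\alpha+3/\sqrt d$.*

*(ii) For any learner choosing between the two predictors, there is a $D$ on which the excess risk is at least $\frac12-\alpha-\frac2{\sqrt d}$ with probability at least $0.49$.*

*Proof.* By the Gilbert–Varshamov bound, there are $2N\ge e^{(d-1)/8}-1$ words $x_j\in\{0,1\}^{d-1}$ at mutual Hamming distance at least $(d-1)/4$. For $J,J'\subset\{1,\dots,2N\}$ of size $N$, let
$$D_{J,J'}=(1-\alpha)\,\mathrm{Unif}\{(0,x_j):j\in J\}+\alpha\,\mathrm{Unif}\{(1,x_j):j\in J'\}.$$
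If $J'=J$, the law of the class $y=1$ belongs to $E(D)$, so $\mathcal R_D(\ell)=1$.

Now let $D'$ be any distribution on these points under which no word carries both labels. A move that changes the label has length at least $\sqrt d/2$. Since $W_1\le W_p\le1$, we get
$$\mathcal R_{D'}(\ell)\le D'\ell+2/\sqrt d.\tag{4}$$

Given the labels, the probability that $S$ repeats a word is at most $\xi=m^2/(2N)$, and $\xi\le2e^{-d/40}\le\min(10^{-3},d^{-1/2})$. Applying (4) to $\hat D$ when no word is repeated proves (i).

For (ii), draw $J$ uniformly and consider the cases $J'=J$ and $J'=J^c$. The risk of the predictor $0$ is $1$ in the first case, and at most $\alpha+2/\sqrt d$ in the second. The labels have the same law in both cases. Given the labels and no repetition, the words form a uniform tuple of distinct words, by symmetry. The two laws of $S$ are therefore within $\xi$ in total variation. Hence, for some $D$, the learner picks the worse predictor with probability at least $(1-\xi)/2$. ∎

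We always have $D\ell\le\bar{\mathcal R}_m(\ell)\le\mathcal R_D(\ell)\le\min(1,D\ell/\alpha)$, so the bias never exceeds $1-\alpha$. The example approaches this maximum as $d\to\infty$.

### 5.2 When the Dimension Is Fixed

**Theorem 5.** *For any $p\ge1$, any $\alpha\in(0,1/2]$, any $\beta\in(0,1/16]$ and any $m\ge1/\alpha$, we have the following bounds.*

**(i) Arbitrary losses.** *If $d>2\bar p$, then, with constants depending only on $(p,d)$,*
$$c\min\{1,m_{\rm eff}^{-\bar p/d}\}\le\mathfrak B_m(0)\le C\min\{1,m_{\rm eff}^{-\bar p/d}\},$$
$$c\min\big\{1,[m_{\rm eff}\ln(e\alpha m)]^{-\bar p/d}\big\}\le\mathfrak M_m(0)\le C\min\{1,m_{\rm eff}^{-\bar p/d}\}.$$

**(ii) Hölder losses.** *For any $d\ge1$ and $s\ge0$, with constants independent of $m$,*
$$c\,(m\ln m)^{-1/d_*}\le\mathfrak M_m(s)\le C\,m^{-1/d_*}\ln^2m.$$

*All lower bounds hold with losses that depend on a single coordinate.*

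*Proof outline.* (Appendix D contains the full proof.) The upper bounds follow from Theorem 3 and (3). For the lower bounds, we encode an unknown distribution $q$ on $N$ symbols in the capacities of $N$ destinations. Two additional atoms absorb the unused transport budget and fix the multiplier $\lambda$. The risk is then exactly an affine function of $q$ minus a multiple of the distance from $q$ to the uniform distribution. Approximating this distance requires of order $N/\ln N$ draws from $q$, while $S$ contains only about $\alpha m$ of them. ∎

Theorem 5 limits every kind of certificate, PAC-Bayesian or not. Suppose that a statistic lies in $[\mathcal R_D(\ell),\mathcal R_D(\ell)+\varepsilon]$ with probability at least $0.95$, for all $D$ and all $\ell\in\mathcal L_s$. Selecting the loss with the smaller statistic gives excess risk at most $\varepsilon$ with probability at least $0.9$. Hence $\varepsilon\ge\mathfrak M_m(s)$.

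## 6 CONCLUSION

Replacing the $f$-divergence by a Wasserstein distance preserves the concentration of the constrained risk, but creates a bias that no learner can avoid. We identified the optimal exponent for every order $p$ and every smoothness of the loss. Minimizing the PAC-Bayesian bound of Corollary 1 attains it.

Our minimax bounds differ by logarithmic factors, as do the bounds for transport costs cited in Section 2.3. They are also worst-case in $D$, and the hard distributions are discrete. The rates for distributions with a regular density, and for kernel metrics in place of $W_p$, are natural next questions.

---

# Supplementary Materials

## A PROOF OF LEMMA 1

The set $\mathcal W=\{w\in L^2(D):0\le w\le1/\alpha\}$ is convex and weakly compact. Let $\mathcal C$ be the convex set of triples $(\lambda,\varphi,\psi)$ satisfying (1), where $\lambda\ge0$ and $\varphi,\psi$ are continuous and real-valued.

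Fix $\lambda$ and $w$. If $Dw=1$, Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$\sup_{\varphi,\psi}\,\{D(w\psi)-D\varphi\}=\lambda W_p^p(wD,D).$$
If $Dw\ne1$, this supremum is infinite, since the same constant can be added to $\varphi$ and $\psi$. Therefore
$$\mathcal R_D(\ell)=\sup_{w\in\mathcal W}\ \inf_{\mathcal C}\ \big\{\lambda\beta^p+D\varphi+D[w(\ell-\psi)]\big\}.$$
The expression is affine in each argument and weakly continuous in $w$. By the minimax theorem,
$$\mathcal R_D(\ell)=\inf_{\mathcal C}\big\{\lambda\beta^p+D[\varphi+(\ell-\psi)_+/\alpha]\big\}.$$
The same argument with $\lambda$ fixed gives the formula for $D\ell+V_\lambda(D)$, with real-valued potentials.

Clipping both potentials to $[0,1]$ preserves (1). Clipping from above does not increase $\varphi$ and leaves $(\ell-\psi)_+$ unchanged. Clipping from below changes the integrand by $\varphi_--\psi_-/\alpha$, which is nonpositive because (1) implies $\psi\le\varphi$. Finally, any $\lambda>\beta^{-p}$ gives a value above $1$, while $\lambda=0$ gives a value at most $1$. ∎

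## B PROOF OF THEOREM 3 (i)

We use two standard facts. First, symmetrization and Massart's lemma give, for a finite class $\mathcal F$ with $|f|\le F$ for all $f\in\mathcal F$,
$$\mathbb E\max_{f\in\mathcal F}|(\hat D-D)f|\le3\sqrt{DF^2\,\ln(2|\mathcal F|)/m}.\tag{5}$$
Second, the convex functions on $\mathcal Z$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz have uniform $\varepsilon$-entropy at most $C(\Lambda/\varepsilon)^{d/2}$ (Bronshtein, 1976).

**Step 1: the class of potentials.** Let $k(x)=\min(1,\|x\|^p)$, and let $\mathcal F$ be the class of functions
$$u\mapsto\sup_{v\in\mathcal Z}\big[\psi(v)-k(\lambda^{1/p}(u-v))\big],\qquad\psi:\mathcal Z\to[0,1],\quad0\le\lambda\le\beta^{-p}.$$
For $[0,1]$-valued potentials, (1) is equivalent to the same inequality with right-hand side $k(\lambda^{1/p}(u-v))$. We can thus replace $\varphi$ by the function above, and then replace $\psi$ by $\inf_u[\varphi(u)+k(\lambda^{1/p}(u-\cdot))]$. The pair stays in $\mathcal T_\lambda$, while $\varphi$ decreases and $\psi$ increases. In Lemma 1 we may therefore assume that $\varphi\in\mathcal F$ and $1-\psi\in\mathcal F$.

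**Step 2: its entropy.** Let $\varepsilon\le1$. Set $\tilde k=k$ if $p\ge2$, and
$$\tilde k(x)=\min\{1,(\|x\|^2+\varepsilon^{2/p})^{p/2}\}\quad\text{if }p<2.$$
Then $|\tilde k-k|\le\varepsilon$ and $\tilde k$ is $p$-Lipschitz. Near each point, $\tilde k$ is either constant or the minimum of $1$ and a function with Hessian at most $C\varepsilon^{1-2/\bar p}I$. Hence $\tilde k-C\varepsilon^{1-2/\bar p}\|\cdot\|^2$ is concave.

Let $\Lambda=C\beta^{-2}\varepsilon^{1-2/\bar p}$. Replacing $k$ by $\tilde k$ changes each member of $\mathcal F$ by at most $\varepsilon$. After adding $\Lambda\|\cdot\|^2$, the resulting function is convex, bounded by $C\Lambda$, and $C\Lambda$-Lipschitz. So $\mathcal F$ has uniform $\varepsilon$-entropy at most $C\beta^{-d}\varepsilon^{-d/\bar p}$.

**Step 3: chaining.** Take $\rho=wD\in E(D)$ with $0\le w\le1/\alpha$. We have $(\ell-\psi)_+/\alpha\ge w(\ell-\psi)$, and (1) gives $\lambda\beta^p+D\varphi-D(w\psi)\ge0$. Lemma 1, applied to $\hat D$, yields
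$$\rho\ell-\hat{\mathcal R}_S(\ell)\le|(\hat D-D)[w(\ell-1)]|+\sup_{f\in\mathcal F}|(\hat D-D)f|+\sup_{f\in\mathcal F}|(\hat D-D)(wf)|.$$
Decompose $f$ along uniform nets of radii $2^{-j}$, for $0\le j\le J$. Apply (5) to the increments, using $Dw^2\le1/\alpha$. The remainders contribute at most $C2^{-J}$ in expectation, because $Dw=1$. We obtain
$$\rho\ell-\bar{\mathcal R}_m(\ell)\le C\,2^{-J}+C\,m_{\rm eff}^{-1/2}\sum_{j=0}^J2^{j(d/(2\bar p)-1)}.$$
Choose $2^J$ of order $m_{\rm eff}^{1/\max(2,d/\bar p)}$ and take the supremum over $\rho$. ∎

## C PROOF OF THEOREM 3 (ii)

For $s\ge2$ we have $\mathcal L_s\subset\mathcal L_2$ and $d_*=\max(2,d-1)$. We may thus assume $s\in(1,2]$. Fix $\ell\in\mathcal L_s$ and $\lambda\in(0,1]$, and let $\kappa=1/\alpha-1$.

### C.1 Structure of an Optimal Plan

For $(\varphi,\psi)\in\mathcal T_\lambda$, the function $f=\sup_v[\psi(v)-\lambda\|\cdot-v\|]$ is $\lambda$-Lipschitz and satisfies $\psi\le f\le\varphi$. Lemma 1 and the Arzelà–Ascoli theorem give
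$$V_\lambda(D)=\min_f\ D\big[(f-\ell)_++\kappa(\ell-f)_+\big],\tag{6}$$
where $f:\mathcal Z\to[0,1]$ is $\lambda$-Lipschitz. Thus $V_\lambda$ is an asymmetric $L^1$ distance from $\ell$ to the Lipschitz class. A similar duality with matchings is used in property testing (Berman et al., 2014).

Let $g$ attain (6), and put $\Delta=\ell-g$. By weak compactness, some $\rho\le D/\alpha$ satisfies $V_\lambda(D)=\rho\ell-D\ell-\lambda W_1(\rho,D)$. Let $\sigma$ be an optimal coupling of $(D-\rho)_+$ and $(\rho-D)_+$. Its marginals are at most $D$ and $\kappa D$. Since $W_1$ depends only on the difference of its arguments, $\sigma G=V_\lambda(D)$. Moreover,
$$G(u,v)\le\Delta(v)-\Delta(u)\le(g-\ell)_+(u)+(\ell-g)_+(v),$$
and the right-hand side has $\sigma$-integral at most $V_\lambda(D)$. Both inequalities are therefore equalities almost everywhere, so $\sigma$ is concentrated on
$$\Omega=\{(u,v):\ g(v)-g(u)=\lambda\|v-u\|,\ \ \Delta(u)\le0\le\Delta(v)\}.$$
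On $\Omega$ we have $G=\Delta(v)-\Delta(u)\in[0,1]$.

### C.2 Gates

**Lemma 2.** *For any $\varepsilon\in(0,1/2]$, there is a set $\mathcal G_\varepsilon\subset\mathcal Z$ of at most $C_{d,s}\,\varepsilon^{-d_*}\ln(1/\varepsilon)$ points with the following property. For every $(u,v)\in\Omega$ with $G(u,v)\ge4\varepsilon$, some $b\in\mathcal G_\varepsilon$ satisfies*
$$\lambda\big(\|u-b\|+\|b-v\|-\|u-v\|\big)\le2\varepsilon.$$

The idea is that, where the slope of $\ell$ exceeds $\lambda$, the level sets of $\Delta$ are Lipschitz hypersurfaces that the moves must cross. This recalls the cone conditions for free boundaries in partial transport (Caffarelli and McCann, 2010). Here we need to track how the cone degenerates as the slope approaches $\lambda$.

*Proof.* **Crossing points.** Take such a pair, with unit direction $e$. The function $g$ has slope $\lambda$ along the whole segment $[u,v]$, so $\Delta$ has derivative $\langle\nabla\ell,e\rangle-\lambda$ there. For one of the levels $t\in\{-\varepsilon,\varepsilon\}$, we have $\Delta(u)\le t-\varepsilon$ and $\Delta(v)\ge t+\varepsilon$. The *crossing point* $z$ is the first point of the segment with $\Delta(z)=t$. It satisfies
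$$\langle\nabla\ell(z),e\rangle\ge\lambda.\tag{7}$$

Let $\theta_j=2^j\varepsilon^{(s-1)/s}$. The *class* of the pair is the least $j\ge0$ such that $\|\nabla\ell(z)\|-\lambda\le\theta_j$. Only classes with $\theta_j\le2$ occur, so there are $O(\ln(1/\varepsilon))$ of them. Fix a level and a class, write $\theta=\theta_j$, and set
$$r=\varepsilon/\theta,\qquad r_\perp=r\sqrt\theta/20,\qquad r_{\rm c}=(\theta/8)^{1/(s-1)}.$$
We have $r^{s-1}\le\theta_0\le\theta$, which also gives $r_\perp\le Cr_{\rm c}$. Within distance $r$ of $z$, the derivative of $\Delta$ along the segment is at most $\theta+r^{s-1}\le2\theta$. Hence
$$\|u-z\|\ge r/2\qquad\text{and}\qquad\|v-z\|\ge r/2.\tag{8}$$

**Choice of the gates.** Partition $\mathcal Z$ into at most $Cr_{\rm c}^{-d}$ cubes of diameter at most $r_{\rm c}$. In each cube that contains a crossing point of this level and class, select one, $z_0$. Write $\nabla\ell(z_0)=an$ with $\|n\|=1$ and $a\in[\lambda,\lambda+\theta]$. Throughout the cube, $\|\nabla\ell-an\|\le\theta/8$. By (7), every pair crossing in this cube satisfies $a\langle n,e\rangle\ge\lambda-\theta/8$, and so
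$$\lambda\|n-e\|^2\le2a(1-\langle n,e\rangle)\le9\theta/4.\tag{9}$$

Split the cube into at most $C(r_{\rm c}/r_\perp)^{d-1}$ columns parallel to $n$, with cross-sections of diameter at most $r_\perp$. In each column that contains a crossing point of this level and class, take one such point as a gate. The number of gates is at most
$$C\,r_{\rm c}^{-1}r_\perp^{-(d-1)}\le C\,\theta^{\frac{d-1}2-\frac1{s-1}}\,\varepsilon^{-(d-1)}.$$
This expression is monotone in $\theta$. It has order $\varepsilon^{-(d-1)}$ at $\theta=2$, and order $\varepsilon^{-\frac{d-1}2-\frac{d+1}{2s}}$ at $\theta=\theta_0$. Summing over levels and classes gives the stated cardinality.

**The gate is close.** Let $b$ be the gate in the column of $z$. We claim that $\|b-z\|\le r/4$. If $j=0$, then $r_{\rm c}\le r/8$ and the claim holds.

If $j\ge1$, then $\lambda+\theta/2\le a\le1$. Put $\xi=|\langle n,b-z\rangle|$. Since $\Delta(b)=\Delta(z)$,
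$$a\xi-\tfrac\theta8\|b-z\|\le|\ell(b)-\ell(z)|=|g(b)-g(z)|\le\lambda\|b-z\|.$$
When $\xi>0$, we also have $\|b-z\|\le\xi+r_\perp^2/(2\xi)$. Together these give $\frac{3\theta}8\xi^2\le r_\perp^2/2$, that is, $\xi^2\le r^2/300$. Since $r_\perp^2\le r^2/200$, the claim follows.

**The detour is short.** Let $H$ be the distance from $b$ to the line through $u$ and $v$. Then $H\le r_\perp+\frac r4\|n-e\|$, and (9) gives
$$\lambda H^2\le r^2\theta\Big(\frac1{200}+\frac9{32}\Big)\le\frac{r\varepsilon}2.$$
By (8) and the claim, the projection of $b$ on this line lies in $[u,v]$, at distance at least $r/4$ from both ends. The detour is thus at most $4H^2/r$, and $4\lambda H^2/r\le2\varepsilon$. ∎

### C.3 One-Sided Chaining

Disintegrate $\sigma(du,dv)=D(du)A_1(u,dv)=D(dv)A_2(v,du)$. We choose kernels that are concentrated on $\Omega$, with total masses at most $1$ and $\kappa$ everywhere. For a bounded measurable $t:\Omega\to\mathbb R$, we have $D(A_1t)=D(A_2t)=\sigma t$.

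To each competitor $f$ in (6), associate the intervals
$$I_f(u,v)=\big[\,G(u,v)-(\ell-f)_+(v),\ \ (f-\ell)_+(u)\,\big].$$
They are nonempty because $f$ is $\lambda$-Lipschitz. If $t$ is within $\eta$ of $I_f$ everywhere on $\Omega$, then $A_1t\le(f-\ell)_++\eta$ and $A_2(G-t)\le\kappa[(\ell-f)_++\eta]$. Therefore
$$\hat D\big[(f-\ell)_++\kappa(\ell-f)_+\big]\ge V_\lambda(D)+(\hat D-D)\big[A_2G+(A_1-A_2)t\big]-\eta/\alpha.\tag{10}$$

Let $\varepsilon_k=2^{-k}$. For $k\ge1$, assign to each pair of $\Omega$ with $G\ge4\varepsilon_k$ the first gate $b\in\mathcal G_{\varepsilon_k}$, in a fixed order, that satisfies Lemma 2. Let $\bar f(b)$ be $f(b)$ rounded down to a multiple of $\varepsilon_k$. Define
$$t_k(u,v)=\begin{cases}\bar f(b)-\lambda\|u-b\|-\ell(u)&\text{if }G(u,v)\ge4\varepsilon_k,\\0&\text{otherwise.}\end{cases}$$
In the first case, $t_k\le f(u)-\ell(u)$, and Lemma 2 gives
$$G-t_k\le\ell(v)-\bar f(b)-\lambda\|b-v\|+2\varepsilon_k\le\ell(v)-f(v)+3\varepsilon_k.$$
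In both cases, $t_k$ is within $4\varepsilon_k$ of $I_f$.

Successive functions $t_k$ need not be close, since the intervals may be long. We therefore set $\tilde t_0=0$ and, at each pair, obtain $\tilde t_k$ by moving $\tilde t_{k-1}$ towards $t_k$ by the distance $\min\{4\varepsilon_{k-1},|t_k-\tilde t_{k-1}|\}$.

By induction, $\tilde t_k$ is within $4\varepsilon_k$ of $I_f$. This holds for $k=0$ because $G\le1$, and it holds whenever $\tilde t_k=t_k$. If $\tilde t_k<t_k$, then
$$\min I_f\le\tilde t_{k-1}+4\varepsilon_{k-1}=\tilde t_k<t_k\le\max I_f+4\varepsilon_k.$$
The case $\tilde t_k>t_k$ is symmetric.

The increment $\tilde t_k-\tilde t_{k-1}$ is bounded by $8\varepsilon_k$. It is determined by the rounded values of $f$ at the gates of scales $1,\dots,k$. By Lemma 2, it ranges over at most $\exp(Ck^22^{kd_*})$ functions as $f$ varies, and this family does not depend on $S$. We apply (10) with $t=\tilde t_J$, and (5) to $A_2G$ and to each increment:
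$$V_\lambda(D)-\mathbb E\,V_\lambda(\hat D)\le C\,2^{-J}+\frac C{\sqrt m}\sum_{k=1}^Jk\,2^{k(d_*/2-1)}.$$
With $J=\lceil(\log_2m)/d_*\rceil$, we get, uniformly in $\lambda\in(0,1]$,
$$V_\lambda(D)-\mathbb E\,V_\lambda(\hat D)\le Cm^{-1/d_*}\ln^2m.\tag{11}$$

### C.4 Optimizing the Multiplier

Let $U_\lambda=\hat D\ell+V_\lambda(\hat D)$. It is nonincreasing in $\lambda$, and constant for $\lambda\ge1$ because $\ell$ is $1$-Lipschitz. Rounding $\lambda$ up in Lemma 1 gives
$$\hat{\mathcal R}_S(\ell)\ge\min_{\lambda\in\{1/m,\,2/m,\dots,1\}}(\lambda\beta+U_\lambda)-1/m.$$
By Lemma 1 again, changing one example changes $U_\lambda$ by at most $2/(\alpha m)$. McDiarmid's inequality bounds the expected maximum of $\mathbb EU_\lambda-U_\lambda$ over this grid by $C\sqrt{\ln m/m}$. We conclude with (11) and the inequality $\lambda\beta+D\ell+V_\lambda(D)\ge\mathcal R_D(\ell)$. ∎

## D PROOF OF THEOREM 5

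Throughout this section, $\alpha\le1/2$, $\beta\le1/16$ and $\alpha m\ge1$. For a distribution $q$ on $\{1,\dots,N\}$, let $T(q)=\sum_j(1/N-q_j)_+$ be its total variation distance to the uniform distribution.

### D.1 Reduction from Tolerant Testing

**Lemma 3** (Valiant and Valiant, 2011; Canonne et al., 2022). *There are universal constants $0<t_1<t_2<1$ and $c_0>0$ such that, for all large $N$, no test using at most $c_0N/\ln N$ draws from $q$ distinguishes $T(q)\le t_1$ from $T(q)\ge t_2$ with success probability at least $4/5$.*

An *$(N,\eta)$-family* consists of a loss $\ell$ and distributions $D_q=(1-\pi)\nu_0+\pi\sum_jq_j\nu_j$, where $\pi\in(0,\alpha]$ and the $\nu_j$ are fixed probability measures, such that for all $q$,
$$\mathcal R_{D_q}(\ell)=a_0+\sum_{j=1}^Na_jq_j-\eta\,T(q),\qquad|a_1|,\dots,|a_N|\le1.$$

**Lemma 4.** *Suppose that there is an $(N,\eta)$-family with $\ell\in\mathcal L_s$.*

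*(a) If $N\ge12\alpha m$, then $\mathfrak B_m(s)\ge\eta/2$.*

*(b) There is a universal $c>0$ such that, if $N$ is large and $\alpha m+\eta^{-2}\le cN/\ln N$, then $\mathfrak M_m(s)\ge c\eta$.*

*Proof.* We can generate $S\sim D_q^m$ from independent draws $J_1,J_2,\ldots\sim q$. Each example comes from $\nu_0$ with probability $1-\pi$, and otherwise from $\nu_{J_k}$, where $k$ is the first unused index. The number $B$ of indices used is binomial with parameters $(m,\pi)$.

(a) Let $q$ be uniform. Given $(J_k)$, the expectation of $\hat D$ is $D_{\tilde q}$, where
$$\tilde q=\sum_k\frac{\Pr(B\ge k)}{\pi m}\,\delta_{J_k}.$$
The risk is an infimum of affine functions of the distribution, and $\mathbb E\tilde q=q$. Hence
$$\bar{\mathcal R}_m(\ell)\le\mathbb E\,\mathcal R_{D_{\tilde q}}(\ell)=\mathcal R_{D_q}(\ell)-\eta\,\mathbb E\,T(\tilde q).$$
Let $n=\lceil2\alpha m\rceil\le3\alpha m$. The indices $k>n$ have total weight
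$$\frac{\mathbb E(B-n)_+}{\pi m}\le\frac{\mathbb EB^2}{4n\pi m}\le\frac{1+\alpha m}{4n}\le\frac14.$$
Thus $\tilde q$ puts mass at least $3/4$ on at most $n$ symbols, and $T(\tilde q)\ge3/4-n/N\ge1/2$.

(b) Let $\omega=\eta(t_2-t_1)$, and suppose that $\mathfrak M_m(s)<\omega/4$. We build a test.

With $\lceil320/\omega^2\rceil$ draws from $q$, compute an empirical mean $\hat a$ that is within $\omega/4$ of $\sum_ja_jq_j$ with probability at least $19/20$, by Chebyshev's inequality. Set $\tau=a_0+\hat a-\eta(t_1+t_2)/2$. On this event,
$$T(q)\le t_1\ \Rightarrow\ \mathcal R_{D_q}(\ell)\ge\tau+\omega/4,\qquad T(q)\ge t_2\ \Rightarrow\ \mathcal R_{D_q}(\ell)\le\tau-\omega/4.$$
If $\tau\notin[0,1]$, only one case is possible, and we output it. Otherwise, we simulate $S$ with fresh draws and run the learner for the pair formed by $\ell$ and the constant loss $\tau$. Its choice identifies the case with probability at least $9/10$. We abort if $B>20\alpha m$, which has probability at most $1/20$.

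This test succeeds with probability at least $4/5$ and uses at most $C(\alpha m+\eta^{-2})$ draws. For $c$ small enough, this contradicts Lemma 3. ∎

### D.2 Construction of the Families

**Lemma 5.** *(a) For any $N$, there is an $(N,\eta)$-family with $\ell\in\mathcal L_0$ and $\eta\ge c_{p,d}\min\{1,(\beta^dN)^{-\bar p/d}\}$.*

*(b) If $d_*>2$, then for all large $N$ there is an $(N,\eta)$-family with $\ell\in\mathcal L_s$ and $\eta\ge cN^{-1/d_*}$, where $c$ does not depend on $N$.*

*Proof.* Set $L=4\beta$ and $\lambda=L^{-p}$. All our losses have the form $\ell(z)=\zeta(z_1)$.

**Step 1: distant parts do not interact.** Let $D=\sum_iw_iD_i$ be a mixture of finitely supported distributions whose supports are at mutual distance at least $L$. Then
$$V_\lambda(D)=\sum_iw_iV_\lambda(D_i).\tag{12}$$
Adding plans gives one inequality. For the other, choose a pair in $\mathcal T_\lambda$ for each $i$ and use it on the support of $D_i$. The glued pair satisfies (1) on the support of $D$, because $\lambda\|u-v\|^p\ge1$ across parts. Integrate $\ell(v)-\lambda\|u-v\|^p\le\varphi(u)+(\ell-\psi)_+(v)$ against a plan, and apply Lemma 1 to each $D_i$.

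**Step 2: fixing the multiplier.** Let $D'$ be finitely supported in $\{z_1\le1/2\}$. Suppose that $V_\lambda(D')$ is attained by a plan whose moves have length at most $\beta$. Put $o_0=\frac34e_1$ and $o_1=o_0+Le_1$, with $\ell(o_0)=0$ and $\ell(o_1)=1$, and let
$$D=\tfrac12D'+\tfrac12\big[(1-\alpha)\delta_{o_0}+\alpha\delta_{o_1}\big].$$
We claim that
$$\mathcal R_D(\ell)=\lambda\beta^p+D\ell+\tfrac12V_\lambda(D').\tag{13}$$
The upper bound follows from Lemma 1 and (12), since no move between $o_0$ and $o_1$ has positive gain.

For the lower bound, start from the optimal plan of $D'$, which costs at most $\beta^p/2$ once weighted by $1/2$. Then move mass from $o_0$ to $o_1$, at zero gain, until the total cost equals $\beta^p$. This requires mass at most $4^{-p}\le(1-\alpha)/2$, which is available and respects the cap. The second marginal lies in $E(D)$ and attains (13).

**Step 3: isolated pairs, for $p\le2$.** Consider $2N$ points $u_j$ and $v_j=u_j+re_1$, with $r\le\beta$. Suppose that, for some $\eta_0>0$:

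- $G(u_j,v_j)=\eta_0$ for all $j$;
- every other move among these points has gain at most $0$;
- every move out of a point $v_j$ has gain at most $-\eta_0$.

Define
$$D'_q=\sum_j\Big[\frac{1-\alpha}N\delta_{u_j}+\alpha q_j\delta_{v_j}\Big].$$
Suppose that a plan sends mass $x_j$ from $u_j$ to $v_j$, and mass $y_j$ out of $v_j$. Its gain is at most $\eta_0\sum_j(x_j-y_j)$. The mass of $u_j$ and the cap at $v_j$ give $x_j-y_j\le(1-\alpha)\min(1/N,q_j)$. Equality is achieved using only the moves $u_j\to v_j$. Hence
$$V_\lambda(D'_q)=(1-\alpha)\,\eta_0\,(1-T(q)).$$
By (13), we obtain an $(N,\eta)$-family with $\pi=\alpha/2$ and $\eta\ge\eta_0/4$.

We use four configurations. Below, $A=1+3^{1/(p-1)}$ and $\chi(x)=-\frac x2+\frac34(1-\cos\pi x)$.

| | Case | $\zeta(t)$ | Lattice of the $u_j$ | $\eta_0$ | Order of the number of pairs |
|---|---|---|---|---|---|
| 1 | $1\le p\le2$ | $\lambda r^p(1-\cos(\pi t/r))$ | $4r\mathbb Z^d$ | $\lambda r^p$ | $r^{-d}$ |
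| 2 | $1<p\le2$ | $2\lambda r^{p-1}t$ | $Ar\mathbb Z^d$ | $\lambda r^p$ | $r^{-d}$ |
| 3 | $p=1$ | $2\lambda t$ | $\{0\}\times2r\mathbb Z^{d-1}$ | $\lambda r$ | $r^{-(d-1)}$ |
| 4 | $p=1$, $1<s<2$ | $\lambda[t+r^s\chi(t/r)]$ | $2r\mathbb Z\times2r^{\frac{s+1}2}\mathbb Z^{d-1}$ | $\lambda r^s$ | $r^{-1-\frac{(d-1)(s+1)}2}$ |

(Inside the cosines, $\pi$ is the usual constant.) In row 1, we keep the pairs that lie in $\mathcal Z\cap\{z_1\le1/2\}$. In the other rows, we keep those in $\mathcal Z\cap\{z_1\le\beta\}$ and take $r$ small, so that $\zeta$ is increasing and $[0,1]$-valued on $[0,2\beta]$. We now check the conditions on the gains.

*Rows 1 and 2.* We have $G(v_j,u_j)=-3\eta_0$. In row 1, points of different pairs are at distance at least $3r$, so a move between them gains at most $2\eta_0-3\eta_0$. In row 2, such a move has length $x\ge(A-1)r$, and gains at most $\lambda x(2r^{p-1}-x^{p-1})\le-\eta_0$.

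*Row 3.* A move between different pairs has length at least $2r$ and raises the loss by at most $2\lambda r$, so its gain is at most $0$.

*Row 4.* Consider a move from first coordinate $ir$ to first coordinate $i'r$. If $i'\le i$, its gain is at most $0$. If $i'>i$, its gain is at most $\lambda r^s(\chi(i')-\chi(i))$. Since $\chi(2k)=-k$ and $\chi(2k+1)=1-k$, this is positive only for $(i,i')=(2k,2k+1)$. Such a move raises the loss by $\lambda(r+r^s)$. If it joins different pairs, its length is at least $\sqrt{r^2+4r^{s+1}}\ge r+r^s$, so its gain is at most $0$.

In rows 3 and 4, the last condition follows from the triangle inequality: for $z\ne v_j$, we have $G(v_j,z)\le G(u_j,z)-G(u_j,v_j)\le-\eta_0$.

**Step 4: translated grids, for $p>2$.** The function $\Psi(x)=\|x\|^p-1-p(x_1-1)$ is positive except at $e_1$, where it vanishes and has a positive definite Hessian. Thus, for some $c_1,c_2>0$,
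$$c_1\|x-e_1\|^2\le\Psi(x)\le c_2\|x-e_1\|^2\qquad\text{whenever }\|x\|\le3.$$
Fix $\theta\in(0,1/8]$ with $16c_2\theta^2\le c_1$. Let $\tau=\beta/2$ and $r\le\tau$.

For each $o\in5\beta\mathbb Z^d$ such that $o+[0,\beta]^d\subset\mathcal Z\cap\{z_1\le1/2\}$, form a block consisting of:

- the points $u_j$ of the grid $o+r\mathbb Z^d$ that lie in $o+[0,\theta\tau/\sqrt d]^d$;
- the points $v_j=u_j+\tau e_1$ and $v'_j=v_j+\theta re_1$;
- a sink $o+2\tau e_1$, denoted $o'_j$ for every index $j$ of the block.

Different blocks are at distance at least $L$, so (12) lets us treat them separately. In total there are at least $c_{p,d}\,r^{-d}$ indices, of which we keep $N$.

Let $\zeta$ be smooth, $[0,1]$-valued and $5\beta$-periodic, with $\zeta(t)=\frac14+\lambda p\tau^{p-1}t$ on $[0,\beta]$. This is possible because $\lambda p\tau^{p-1}\beta=2p\,8^{-p}\le1/2$. Within a block,
$$G(z,z')=\lambda\tau^p\big[p-1-\Psi((z'-z)/\tau)\big].$$
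So each point $z$ prefers destinations close to $z+\tau e_1$. By the choice of $\theta$, the preferences are as follows.

- For $u_j$, the best destination is $v_j$ and the second best is $v'_j$. Indeed, $v_j'$ is at distance $\theta r$ from $v_j$, and all other points are at distance at least $r/2$. The two gains differ by $\eta_0=\lambda\tau^p\,\Psi((1+\theta r/\tau)e_1)\ge c(r/\beta)^2$.
- For $z\in\{v_j,v'_j\}$, the best destination is the sink. Indeed, $z+\tau e_1$ is within $2\theta\tau$ of the sink, and at least $\tau/2$ from all other points.
- The sink has the largest loss in its block, so its best choice is to stay.

With $a=1/(3+2\alpha)$, define
$$D'_q=a\sum_j\Big[\frac1N\big(\delta_{u_j}+\delta_{v'_j}+\delta_{o'_j}\big)+\alpha q_j\big(\delta_{v_j}+\delta_{o'_j}\big)\Big].$$
Send mass $a\min(1/N,q_j)$ from $u_j$ to $v_j$, and the rest of the mass of $u_j$ to $v'_j$. Send all the original mass of $v_j$ and $v'_j$ to the sink. This doubles the mass of each sink, so the cap is respected because $\alpha\le1/2$.

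No plan can send more than $aq_j$ to $v_j$, so this plan is optimal. Its moves have length at most $\beta$, and
$$V_\lambda(D'_q)=\text{const}+a\alpha\sum_jq_jG(v_j,o'_j)-a\eta_0T(q).$$
By (13), we obtain an $(N,\eta)$-family with mixture weight $a\alpha$ and $\eta\ge c(r/\beta)^2$.

**Step 5: choice of the scale.** In each construction, multiply $\zeta$ by a fixed smooth cutoff. For row 1 and Step 4, it equals $1$ on $[0,1/2]$ and vanishes from $3/4$ on. For rows 2 to 4, it equals $1$ on $[0,\beta]$ and vanishes from $2\beta$ on. Then add a fixed smooth step that rises from $0$ at $3/4$ to $1$ at $3/4+L$. This defines a loss in $\mathcal L_0$ with the values required above.

For (a), use row 1 if $p\le2$ and Step 4 if $p>2$, with $r=\min\{\beta/2,\,c_{p,d}N^{-1/d}\}$.

For (b), select the construction as follows.

- If $p>2$, use Step 4. If $1<p\le2$, use row 2.
- If $p=1$ and $s\le1$, use row 1.
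- If $p=1$, $s>1$ and $d_*=d-1$, use row 3.
- Otherwise $p=1$ and $d_*=\frac{d-1}2+\frac{d+1}{2s}>\max(2,d-1)$, which forces $s<2$. Use row 4.

In every case, choosing $r$ as large as the count of $N$ pairs allows, up to a constant, gives $\eta\ge cN^{-1/d_*}$. The Hölder norm of order $s$ of $\zeta$ is bounded uniformly in $r$. For row 4, this holds because $\chi'$ and $\chi''$ are bounded, so $r^{s-1}\chi'(\cdot/r)$ is uniformly $(s-1)$-Hölder. Multiplying the loss by a constant independent of $N$ places it in $\mathcal L_s$, and multiplies the risk by the same constant. ∎

### D.3 End of the Proof

The upper bounds follow from Theorem 3, inequality (3), the inclusion $\mathcal L_s\subset\mathcal L_0$, and the trivial bound $1$.

For the lower bound on $\mathfrak B_m(0)$, apply Lemmas 4(a) and 5(a) with $N=\lceil12\alpha m\rceil$.

For the lower bounds on $\mathfrak M_m$ when $d_*>2$, take $N=\lceil C'\alpha m\ln(e\alpha m)\rceil$. Both parts of Lemma 5 give $\eta^{-2}\le CN^{2/d_*}=o(N/\ln N)$. The hypothesis of Lemma 4(b) therefore holds once $C'$ is large enough, and in part (i) the constant $C'$ depends only on $(p,d)$. This proves (i), and (ii) when $d_*>2$.

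It remains to treat $d_*=2$. Take the losses $z_1$ and $\beta/2$. Let $D_\pm$ put mass $\frac\alpha2(1\pm c/\sqrt m)$ at $\beta e_1$ and the rest at $0$. The Wasserstein constraint is inactive, so the first loss has risk $\frac\beta2(1\pm c/\sqrt m)$. For small $c$, Pinsker's inequality shows that $D_+^m$ and $D_-^m$ are within $1/2$ in total variation. Any learner then selects the worse loss with probability at least $1/4$ under one of them. Hence $\mathfrak M_m(s)\ge c\beta/(2\sqrt m)$. ∎
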